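# A Short Soundness Proof for Automata-Based Refutation of ∀\*∃\* Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkbeiner, Frenkel, Hofmann, and Lohse refute ∀\*∃\* formulas of Hyper Temporal Stream Logic modulo theories by building a product automaton, pruning infeasible traces, and projecting away the existential part. We give a short, self-contained proof that this method is sound. The proof treats a time step as a relation between two assignments and rests on a single equivalence about one letter of the product. It applies to every pruning that retains the feasible traces, and it also yields the correctness of the alternation-free constructions. We assume that inputs keep their values within one step of a self-composition. The original proof needs this convention tacitly, and we show that the theorem can fail without it.

## 1 Introduction

Hyperproperties [4] constrain sets of executions. Those with a ∀\*∃\* prefix, among them refinement and generalized noninterference, ask that every tuple of executions have suitable witnesses. To refute such a property, one has to exhibit a tuple and exclude all of its possible witnesses.

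Finkbeiner, Frenkel, Hofmann, and Lohse [8] do this for infinite-state programs and specifications in Hyper Temporal Stream Logic modulo theories, HyperTSL(T). Their automaton over-approximates the tuples of program traces that have witnesses. Their main result [8, Thm. 5] says that a feasible tuple outside this approximation refutes the specification.

The correctness proofs in [8] work at the level of basic statements. They expand each time step into an explicit list of intermediate assignments, define an inverse operation that recovers the original computation, and compute the position of each statement in the expanded sequence. This is done once for a single trace and again for tuples. A further index calculation splits a composed trace into its components.

In this paper, we prove the theorem for the same construction without any of these calculations.

*Overview.* One time step of a program executes a statement and then reads new inputs. This block occurs verbatim inside each letter of the product, between code that saves some values and code that tests them. We therefore never have to look inside it: a product letter performs a program step and checks which atoms of the specification hold on that step. This determines the feasible traces of the product (Sec. 3).

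Since the statement is arbitrary, the result applies directly to self-compositions (Sec. 4.1). Pruning retains a feasible trace because each of its segments can be executed, and soundness follows (Sec. 4.2). Sec. 5 gives two examples, and App. A contains the complete proofs.

*Contributions.*

- We prove [8, Thm. 5] for all ∀\*∃\* formulas, theories, and pruning parameters, with inputs held fixed within each step of a self-composition. The proof covers any pruning that retains the feasible traces.
- Under the same convention, we obtain the product theorems [8, Thms. 1–3] from the same argument.
- We show that the convention is needed. If inputs may change between the components of a step, as a literal reading of [8] allows, the theorem fails with two universal quantifiers. It remains true under that reading if there is at most one universal quantifier, or if no transition from the initial state reads an input.

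**Related Work.** The closest work is [8], which was preceded by Lohse's thesis [15]. The constructions below are those of [8], as are the translation of a computation into a word of atoms and the outline of the final argument by contradiction. Our contribution is the proof that connects them. The logic builds on TSL [9], its version with theories [16], and HyperTSL [5].

Program automata and feasibility follow Heizmann, Hoenicke, and Podelski [13]. The Büchi program product is due to Dietsch et al. [7]. Self-composition [1] and the treatment of trace quantifiers by projection and complementation [10] are standard. So is the reading of statements and atoms as relations between consecutive states, which appears in TLA [14] and in the logic RP-LTL of Heim and Dimitrova [12].

Other methods for ∀\*∃\* properties of software include games over predicate abstractions [2] and refutation by symbolic execution [6]. Their soundness results concern different constructions and are not used here.

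## 2 Preliminaries

A *Büchi automaton* $\mathcal A$ has a finite alphabet, finitely many states, an initial state, and a set of accepting states. Its *traces* are the infinite words with a run that visits accepting states infinitely often. They form the language $\mathcal L(\mathcal A)$.

We use two classical facts. Büchi languages are closed under Boolean operations [3, 11], and we write $\mathcal A\setminus\mathcal A'$ for an automaton accepting the difference. For every LTL formula, some Büchi automaton accepts exactly its models [17].

### 2.1 Temporal Stream Logic Modulo Theories

Fix a set of values containing *true* and *false*, and a collection of interpreted functions containing $=$, $\vee$, and $\neg$. There are finitely many variables, divided into *inputs* and *cells*. An *assignment* $a$ gives each variable a value, and $\eta(\tau,a)$ is the value of the term $\tau$ under $a$. A *computation* is a sequence $\zeta=\zeta_0\zeta_1\dots$ of assignments. All computations are preceded by the same fixed initial assignment $\zeta_{-1}$.

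TSL(T) formulas are LTL formulas with two kinds of atoms, both evaluated on a pair $(a,b)$ of assignments:

- A *predicate term* is a Boolean-valued term $\tau$. It holds on $(a,b)$ if $\eta(\tau,b)=\mathit{true}$.
- An *update term* $[\![c\leftarrowtail\tau]\!]$, where $c$ is a cell, holds on $(a,b)$ if $b(c)=\eta(\tau,a)$.

An atom holds at time $t$ of $\zeta$ if it holds on $(\zeta_{t-1},\zeta_t)$. The Boolean and temporal connectives have their LTL meaning, and $\zeta\models\psi$ means that $\psi$ holds at time 0.

Given $\psi$, let $\ell(a,b)$ be the set of atoms of $\psi$ that hold on $(a,b)$, and let
$$\ell(\zeta)=\ell(\zeta_{-1},\zeta_0)\,\ell(\zeta_0,\zeta_1)\cdots.$$
Let $\mathcal A_\psi$ be a Büchi automaton for $\psi$, read as an LTL formula over its atoms. At every time, $\zeta$ and $\ell(\zeta)$ make the same atoms true, and the clauses for the connectives are the same. Hence
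$$\zeta\models\psi\iff\ell(\zeta)\in\mathcal L(\mathcal A_\psi).\tag{1}$$

### 2.2 HyperTSL Modulo Theories

For trace variables $\pi_1,\dots,\pi_n$, take a copy $x_{\pi_j}$ of each variable $x$. We identify an $n$-tuple of assignments with one assignment to these copies, and likewise for computations. The initial assignment is $(\zeta_{-1},\dots,\zeta_{-1})$.

A quantifier-free HyperTSL(T) formula $\psi$ is a TSL(T) formula over the copies. In particular, its atoms may relate several traces. A set $Z$ of computations satisfies
$$\varphi=\forall\pi_1\dots\forall\pi_m\,\exists\pi_{m+1}\dots\exists\pi_n.\ \psi$$
if every tuple in $Z^m$ extends to a tuple in $Z^n$ that satisfies $\psi$. A tuple in $Z^m$ without such an extension is a *counterexample*.

## 3 Büchi Product Programs

We first define programs and their time steps, and then describe the feasible traces of the product.

**Definition 1.** The *basic statements* are $\mathit{assert}(\tau)$ for a predicate term $\tau$, and $x:=\tau$ and $x:=*$ for a cell $x$. A *statement* is a finite sequence of basic statements. We write $a\xrightarrow{s}b$ if executing $s$ can lead from $a$ to $b$:

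- $\mathit{assert}(\tau)$ requires $\eta(\tau,a)=\mathit{true}$ and changes nothing;
- $x:=\tau$ sets $x$ to $\eta(\tau,a)$ and changes nothing else;
- $x:=*$ sets $x$ to any value and changes nothing else;
- sequencing is composition of relations.

We also let $\mathit{new\_inputs}$ be the sequence of assignments $i:=*$ for all inputs $i$, executed by the same rules.

**Definition 2.** A *time step* $a\overset{s}{\Longrightarrow}b$ is an execution $a\xrightarrow{s;\,\mathit{new\_inputs}}b$. A computation $\zeta$ *matches* an infinite word $\sigma$ of statements, written $\zeta\triangleleft\sigma$, if
$$\zeta_{t-1}\overset{\sigma_t}{\Longrightarrow}\zeta_t\quad\text{for all }t\ge0.$$
The word is *feasible* if some computation matches it. A finite or infinite word is *executable* if it labels a chain of time steps starting from some assignment, not necessarily $\zeta_{-1}$.

A *program automaton* is a Büchi automaton whose letters are statements. It is a *program* if all its states are accepting. For a program $\mathcal P$, let $Z(\mathcal P)$ be the set of computations matching a trace of $\mathcal P$. Then $\mathcal P$ satisfies a HyperTSL(T) formula if $Z(\mathcal P)$ does. It satisfies a TSL(T) formula if every member of $Z(\mathcal P)$ does.

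For basic statements, Def. 2 is the matching condition of [8, Def. 5]. Composed statements are handled in [8] by flattening them into basic ones. When there are no inputs, as in the product below, this gives the same feasible and executable words: insert or erase the intermediate assignments. The only difference concerns the feasibility of self-compositions, where Def. 2 holds the inputs fixed until the end of each letter. We return to this point in Sec. 5.

**Definition 3.** Let $[\![c_1\leftarrowtail\tau_1]\!],\dots,[\![c_d\leftarrowtail\tau_d]\!]$ be the update terms of $\psi$, and let $\mathit{tmp}_1,\dots,\mathit{tmp}_d$ be fresh variables with arbitrary initial values. For a statement $s$ and a set $l$ of atoms of $\psi$, put
$$\mathit{combine}(s,l)=\mathit{save};\ s;\ \mathit{new\_inputs};\ \mathit{check}_l.$$
Here $\mathit{save}$ is $\mathit{tmp}_1:=\tau_1;\dots;\mathit{tmp}_d:=\tau_d$, and $\mathit{check}_l$ consists of two assertions. The first says that a predicate term of $\psi$ is true exactly if it belongs to $l$. The second says that $c_j=\mathit{tmp}_j$ exactly if $[\![c_j\leftarrowtail\tau_j]\!]\in l$. We apply $\mathit{combine}$ to pairs of words letter by letter.

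**Definition 4.** For a program $\mathcal P$, the *product* $\mathcal P\otimes\mathcal A_\psi$ has pairs of states as its states and starts in the pair of initial states. Transitions $(p,s,p')$ of $\mathcal P$ and $(q,l,q')$ of $\mathcal A_\psi$ give a transition from $(p,q)$ to $(p',q')$ labeled $\mathit{combine}(s,l)$. A state $(p,q)$ is accepting if $q$ is.

As in [8], all variables of the product count as cells, including the former inputs. A time step of the product is thus just an execution of its letter.

**Theorem 1.** *Let $\mathcal P$ be a program and $\psi$ a TSL(T) formula. The feasible traces of $\mathcal P\otimes\mathcal A_\psi$ are exactly the words $\mathit{combine}(\sigma,\ell(\zeta))$ with $\sigma\in\mathcal L(\mathcal P)$, $\zeta\triangleleft\sigma$, and $\zeta\models\psi$.*

The proof, in App. A.1, examines a single letter. Applied to $\neg\psi$, the theorem shows that $\mathcal P$ satisfies $\psi$ if and only if $\mathcal P\otimes\mathcal A_{\neg\psi}$ has no feasible trace. This is [8, Thm. 1].

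## 4 Model Checking Hyperproperties

We now apply Thm. 1 to several copies of a program, first without quantifier alternation and then with it.

### 4.1 Alternation-Free Formulas

**Definition 5.** The *self-composition* $\mathcal P^n$ is the program whose states are $n$-tuples of states of $\mathcal P$, with every component starting in the initial state. Transitions $(p_j,s_j,p'_j)$ of $\mathcal P$, for $1\le j\le n$, give a transition from $(p_1,\dots,p_n)$ to $(p'_1,\dots,p'_n)$ labeled
$$(s_1)_{\pi_1};\dots;(s_n)_{\pi_n}.$$
The subscript $\pi_j$ renames every variable to its $j$-th copy.

We write the traces of $\mathcal P^n$ as tuples $(\sigma^1,\dots,\sigma^n)$ of traces of $\mathcal P$.

**Lemma 1.** *We have $(\zeta^1,\dots,\zeta^n)\triangleleft(\sigma^1,\dots,\sigma^n)$ if and only if $\zeta^j\triangleleft\sigma^j$ for all $j$.*

See App. A.2 for the proof. In particular, $Z(\mathcal P^n)=Z(\mathcal P)^n$. Applying Thm. 1 to $\mathcal P^n$ therefore gives [8, Thms. 2 and 3]:

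**Corollary 1.** *Let $\mathcal P$ be a program and let $\psi$ be quantifier-free. Then $\mathcal P$ satisfies $\exists\pi_1\dots\exists\pi_n.\psi$ if and only if $\mathcal P^n\otimes\mathcal A_\psi$ has a feasible trace. It satisfies $\forall\pi_1\dots\forall\pi_n.\psi$ if and only if $\mathcal P^n\otimes\mathcal A_{\neg\psi}$ has none.*

### 4.2 ∀\*∃\* Formulas

The method of [8] prunes the product in two ways and then projects it. Let $\mathcal B$ be a program automaton.

**Pruning Short Segments.** The first operation remembers recent transitions and blocks segments that cannot be executed.

**Definition 6.** Let $k\ge1$. The states of $\mathcal B_k$ are the paths of $\mathcal B$ with $k-1$ transitions, together with the shorter paths starting in the initial state. Its initial state is the empty path at the initial state of $\mathcal B$. A path is accepting if its last state is.

Suppose that a transition $e$ with label $s$ extends such a path $p$, and that the label sequence of $pe$ is executable. Then $\mathcal B_k$ has an $s$-transition from $p$ to the longest suffix of $pe$ with at most $k-1$ transitions.

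**Pruning Cycles.** The second operation excludes loops that cannot run forever.

**Definition 7.** A cycle of $\mathcal B$ through an accepting state, with label sequence $w$, is an *infeasible accepting cycle* if $w^\omega$ is not executable. For a finite set $C$ of such cycles, $\mathcal B_C$ accepts the traces of $\mathcal B$ that do not end in $w^\omega$ for the label sequence $w$ of any cycle in $C$.

We write $\mathcal B_{k,C(k')}$ for the result of applying $k'$ rounds of this operation to $\mathcal B_k$. Each round may use any such set of cycles of the current automaton.

The formula in [8, Def. 14] omits the last statement of the cycle. We treat this as a misprint, since the surrounding text and the automaton that removes the cycle use all of its statements.

**Lemma 2.** *For $k\ge1$ and $k'\ge0$, every feasible trace of $\mathcal B$ is a trace of $\mathcal B_{k,C(k')}$.*

This is the only property of pruning that we need. It is proved in App. A.3.

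**Projection and Soundness.** The last operation forgets the existential components.

**Definition 8.** Let $m\le n$, and let $\mathcal B$ be an automaton over the letters of $\mathcal P^n\otimes\mathcal A_\psi$. Its *projection* $\mathcal B^\forall$ replaces each label
$$\mathit{combine}\big((s_1)_{\pi_1};\dots;(s_n)_{\pi_n},\,l\big)\quad\text{by}\quad(s_1)_{\pi_1};\dots;(s_m)_{\pi_m}.$$

**Theorem 2** ([8, Thm. 5]). *Let $\mathcal P$ be a program, let $\varphi=\forall\pi_1\dots\forall\pi_m\exists\pi_{m+1}\dots\exists\pi_n.\psi$ be a HyperTSL(T) formula with $\psi$ quantifier-free, and let*
$$\mathcal B=(\mathcal P^n\otimes\mathcal A_\psi)_{k,C(k')}\qquad(k\ge1,\ k'\ge0).$$
*If $\mathcal P^m\setminus\mathcal B^\forall$ has a feasible trace in the sense of Def. 2, then $\mathcal P$ does not satisfy $\varphi$.*

*Moreover, every computation matching such a trace is a counterexample. Both statements hold for any automaton $\mathcal B$ over the letters of $\mathcal P^n\otimes\mathcal A_\psi$ that accepts all feasible traces of this product.*

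The proof is in App. A.4.

## 5 Two Examples

Both examples use an integer input $i$ and an integer cell $c$, each initially 0.

**Why Inputs Must Be Held Fixed.** Read literally, Defs. 5, 8, and 11 of [8] let all inputs of $\mathcal P^m$ change after every basic statement, even inside a letter. Under this reading, the soundness theorem is false. Let $\mathcal P$ have exactly the traces
$$\alpha=(c:=0)^\omega,\qquad\beta=\mathit{assert}(i=1)\,(c:=1)^\omega.$$
Only $\alpha$ is feasible, so $\mathcal P$ satisfies $\forall\pi_1\forall\pi_2\exists\pi_3.\ \Box(c_{\pi_2}=0)$.

Take $k=1$ and $k'=0$. In any product trace that projects to $(\alpha,\beta)$, the second letter sets $c_{\pi_2}$ to 1 and then asserts that it is 0. This letter is pruned, so $(\alpha,\beta)$ is a trace of $\mathcal P^2\setminus\mathcal B^\forall$. Under the literal reading it is also feasible, because $i_{\pi_2}$ may become 1 while the first copy executes $c_{\pi_1}:=0$.

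The example also contradicts, under that reading, the splitting lemma in [8, App. A.6], which says that the components of a feasible trace are feasible. Def. 2 makes that lemma true. The discrepancy concerns only the initial inputs: App. A.5 shows that the literal reading is sound if $m\le1$ or if no transition from the initial state reads an input.

**A Violation That No Pruning Reveals.** Let $\mathcal P$ have the single trace $(c:=i)^\omega$, and consider the generalized noninterference formula
$$\forall\pi\exists\pi'.\ \Box(i_{\pi'}=0\wedge c_\pi=c_{\pi'}).$$
A computation with $i=1$ at time 0 has $c=1$ at time 1, whereas every candidate witness has $c=0$ then. So the formula is violated.

However, the all-zero computation matches the only trace and is its own witness. By the second part of Thm. 2, $\mathcal P\setminus\mathcal B^\forall$ is empty for every $\mathcal B$ that retains the feasible traces of the product. The method can report a trace only if all computations matching it are counterexamples.

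## 6 Conclusions

With inputs held fixed within each step, the soundness of the method of [8] follows from three facts: a product letter performs and labels one program step, self-composition acts componentwise, and pruning retains feasible traces. None of them requires tracking positions in a flattened trace. To justify a new pruning operation, it suffices to prove the analogue of Lemma 2.

## A Complete Proofs

### A.1 Proof of Theorem 1

Write an assignment of the product as $(a,u)$, where $u$ lists the values of the temporaries. Put $\mathit{val}(a)=(\eta(\tau_1,a),\dots,\eta(\tau_d,a))$. We claim that
$$(a,u)\xrightarrow{\mathit{combine}(s,l)}(b,v)\iff a\overset{s}{\Longrightarrow}b,\quad v=\mathit{val}(a),\quad l=\ell(a,b).\tag{2}$$
Follow the letter from left to right.

- No $\tau_j$ contains a temporary, so $\mathit{save}$ turns $(a,u)$ into $(a,\mathit{val}(a))$.
- The block $s;\mathit{new\_inputs}$ is a time step and mentions no temporary. It leads exactly to the assignments $(b,\mathit{val}(a))$ with $a\overset{s}{\Longrightarrow}b$.
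- The block $\mathit{check}_l$ changes nothing. It succeeds if and only if $l$ consists of the predicate terms true in $b$ and the update terms with $b(c_j)=\eta(\tau_j,a)$, that is, $l=\ell(a,b)$.

By (2), a word $\mathit{combine}(\sigma,\lambda)$ is feasible if and only if $\lambda=\ell(\zeta)$ for some $\zeta\triangleleft\sigma$. In one direction, erase the temporaries from a matching computation. In the other, $(\zeta_t,\mathit{val}(\zeta_{t-1}))_{t\ge0}$ is a matching computation.

All states of $\mathcal P$ are accepting, so the traces of the product are the words $\mathit{combine}(\sigma,\lambda)$ with $\sigma\in\mathcal L(\mathcal P)$ and $\lambda\in\mathcal L(\mathcal A_\psi)$. The theorem now follows from (1). ∎

### A.2 Proof of Lemma 1

The statement $(s_j)_{\pi_j}$ reads and writes only variables of copy $j$, and $\mathit{new\_inputs}$ then chooses the inputs of all copies independently. Hence a time step of $(s_1)_{\pi_1};\dots;(s_n)_{\pi_n}$ leads from $(a_1,\dots,a_n)$ to $(b_1,\dots,b_n)$ exactly if $a_j\overset{s_j}{\Longrightarrow}b_j$ for all $j$. Apply this at every time. ∎

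### A.3 Proof of Lemma 2

Let $\zeta$ match a trace $\sigma$ of $\mathcal B$. Every finite or infinite segment of $\sigma$ is executable: if it starts at position $t$, execute it from $\zeta_{t-1}$.

Take an accepting run of $\mathcal B$ on $\sigma$, and replace its state at time $t$ by the path of its last $\min(t,k-1)$ transitions. The label sequences tested in Def. 6 are segments of $\sigma$, so this is a run of $\mathcal B_k$. It visits accepting states at the same times as the original run.

Removing cycles deletes only words with a non-executable suffix. Since $\sigma$ has no such suffix, it survives every round. ∎

### A.4 Proof of Theorem 2

By Lemma 2, it suffices to consider an arbitrary $\mathcal B$ that accepts all feasible traces of $\mathcal P^n\otimes\mathcal A_\psi$. Let $(\zeta^1,\dots,\zeta^m)$ match a trace $(\sigma^1,\dots,\sigma^m)$ of $\mathcal P^m\setminus\mathcal B^\forall$. By Lemma 1, $\zeta^j\triangleleft\sigma^j$ for each $j\le m$, so the tuple lies in $Z(\mathcal P)^m$.

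Suppose that it is not a counterexample. Then there are computations $\zeta^{m+1},\dots,\zeta^n$, matching traces $\sigma^{m+1},\dots,\sigma^n$ of $\mathcal P$, such that $\zeta=(\zeta^1,\dots,\zeta^n)$ satisfies $\psi$. By Lemma 1, $\zeta$ matches the trace $\sigma=(\sigma^1,\dots,\sigma^n)$ of $\mathcal P^n$.

By Thm. 1, $\mathit{combine}(\sigma,\ell(\zeta))$ is a feasible trace of $\mathcal P^n\otimes\mathcal A_\psi$, so $\mathcal B$ accepts it. Projecting an accepting run shows that $\mathcal B^\forall$ accepts $(\sigma^1,\dots,\sigma^m)$, a contradiction. ∎

### A.5 The Literal Reading of Feasibility

This subsection is not needed for Thm. 2. It justifies the claim about the literal reading in Secs. 1 and 5. Let the labels of $\mathcal P$ be basic statements, as in [8]. Suppose that a trace $(\sigma^1,\dots,\sigma^m)$ of $\mathcal P^m$ is feasible when inputs may change after every basic statement.

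Fix $j$, and record the values of copy $j$ immediately before each of its statements. The other copies do not write its cells, so consecutive records form time steps labeled by $\sigma^j$. The first record agrees with $\zeta_{-1}$ on all cells, and also on all inputs if $j=1$. If $j=1$ or $\sigma^j_0$ reads no input, we can therefore replace it by $\zeta_{-1}$, which shows that $\sigma^j$ is feasible.

If $m\le1$ or no transition from the initial state reads an input, this applies to every $j$. By Lemma 1, the tuple is then feasible in the sense of Def. 2, and Thm. 2 applies. ∎
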